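# A SHORT PROOF OF THE STRONG LAW FOR OCCUPATION TIMES OF ANNEALING PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an irreducible, weakly reversible annealing process on a finite set, in discrete or continuous time. Chow and Hsieh proved that, when the cooling is slow and regular enough, the fraction of time spent at each state converges almost surely. We give a short, self-contained proof of their theorem under their hypotheses. It rests on one flow inequality at fixed temperature and on Dynkin's formula for a mean hitting time. No cycle decomposition, spectral estimate or mixing estimate is needed.

*Subject Classification:* Primary 60J27, Secondary 60F15, 60J10.

*Key Words:* Simulated annealing, occupation times, strong law, hitting times.

## 1. Introduction

Simulated annealing [5, 15] searches for the minima of a cost function $U$ on a finite set $S$ by a random walk whose uphill moves become rarer as time passes. Normalize $\min U=0$ and put $\underline S=\{i:U(i)=0\}$. Given a nonnegative matrix $(p(i,j))$ and $0<\varepsilon\le1$, let $Q_\varepsilon$ be the matrix with zero row sums and

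$$Q_\varepsilon(i,j)=p(i,j)\,\varepsilon^{(U(j)-U(i))^+},\qquad j\ne i. \tag{1.1}$$

Let $T(t)\to0$ be the temperature and $\lambda(t)=\exp(-1/T(t))$. The annealing process $\{X(t)\}$ has generator $Q_{\lambda(t)}$ in continuous time, and transition matrix $I+Q_{\lambda(t)}$, assumed stochastic, in discrete time. Its initial law is arbitrary. In discrete time, $\int_s^t$ will mean the sum over $s,\dots,t-1$. We study the occupation times

$$\gamma_i(t)=\int_0^t 1_{\{X(s)=i\}}\,ds .$$

Hajek [13] determined the decreasing schedules for which $P(X(t)\in\underline S)\to1$. Chiang and Chow [6, 7] found the asymptotics of each $P(X(t)=i)$ by analyzing the forward equation through successive mergings of cycles. Chow and Hsieh [8] repeated that analysis with error bounds uniform in the starting time, and deduced the almost sure convergence of $\gamma_i(t)/t$.

There are other approaches to such laws. Gantert [12] uses Dobrushin's contraction coefficients, and Hannig, Chong and Kulkarni [14] study relative frequencies by sample path arguments. Recently Benaïm, Bravo and Faure [1] treated general transition costs in discrete time, using spectral gap estimates and stochastic approximation. For $T(t)=c/\log(t+1)$ their condition corresponds to $c>2d_V$, whereas [8] requires only $c>d_V$, with $d_V$ the depth defined below. Our purpose is to obtain the full theorem of [8] without estimating the transition probabilities of $\{X(t)\}$.

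An *edge* is a pair $(i,j)$ with $i\neq j$ and $p(i,j)>0$. The *height* of an edge or of a directed path is the largest value of $U$ on it, endpoints included. Let $H(i,j)$ be the least height of a path from $i$ to $j$, with $H(i,i)=U(i)$. As in [8], we assume throughout that the process is *irreducible* and *weakly reversible*, that is,

$$H(i,j)=H(j,i)<\infty\qquad\text{for all } i,j\in S.$$

For nonempty $B\subset S$ put

$$d(B)=\max_{i\in S}\,\min_{j\in B}\,\{H(i,j)-U(i)\}.$$

The two usual depth constants are $d_H=d(\underline S)$ and $d_V=\max_{k\in\underline S}d(\{k\})$; see Remark 1.

We use the following conditions on the schedule, labeled to match [8].

**(A.2; $\theta$)** $\quad\lambda'(t)$ [or $\lambda(t+1)-\lambda(t)$] $=o(\lambda^{\theta+1}(t))$.

**(A.3′; $\theta$)** $\quad\lambda^\theta(t)\ge t^{-v}$ for some $0\le v<1$ and all large $t$.

**(A.4)** $\quad\int_0^\infty\lambda^\kappa(t)\,dt<\infty$ for some $\kappa>0$.

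The first theorem concerns the *frozen chain*, the continuous time chain with the constant generator $Q_\varepsilon$. It serves for both versions of $\{X(t)\}$. Let $\pi_\varepsilon$ be its stationary law and $m_\varepsilon(k)$ its mean time to hit a given nonempty set $B$ from $k$. Thus $m_\varepsilon=0$ on $B$.

**Theorem 1.** *The following hold as $\varepsilon\to0$.*

(i) *$\pi_\varepsilon(i)/\varepsilon^{U(i)}$ is bounded away from $0$ and $\infty$, and $\beta_i=\lim\pi_\varepsilon(i)$ exists. In particular, $\beta_i>0$ exactly when $i\in\underline S$.*

(ii) *$m_\varepsilon=O(\varepsilon^{-d(B)})$ and $\partial m_\varepsilon/\partial\varepsilon=O(\varepsilon^{-d(B)-1})$.*

**Theorem 2** (Chow and Hsieh). (i) *Under* (A.2; $d_H$) *and* (A.4), *almost surely*

$$\sum_{i\notin\underline S}\gamma_i(t)/t\to0\qquad\text{and}\qquad\sum_{i\in\underline S}\gamma_i(t)/t\to1 .$$

(ii) *Under* (A.2; $d_V$) *and* (A.3′; $d_V$), *almost surely*

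$$\gamma_i(t)/t\to\beta_i\qquad\text{for every } i\in S. \tag{1.2}$$

For $T(t)=c/\log(t+1)$, part (i) applies when $c>d_H$ and part (ii) when $c>d_V$. Section 2 proves Theorem 1, and Section 3 deduces Theorem 2. Beyond standard facts about finite Markov chains, no outside result is used.

**Remark 1.** The depths agree with their other customary forms. The constant $d_H$ is the least $d\ge0$ such that every $i\notin\underline S$ can reach a state of lower cost without climbing above $U(i)+d$. Indeed, successive descents of this kind lead to $\underline S$ without exceeding that level. Also, the symmetry of $H$ and the inequality $H(i,j)\le\max\{H(i,k),H(k,j)\}$ give

$$d_V=\max\Big\{d_H,\ \max_{k,l\in\underline S}H(k,l)\Big\}=\max_{i,j\in S}\{H(i,j)-U(i)-U(j)\}.$$

**Remark 2.** Theorem 2 contains [8, Theorem 2]. That statement also assumes $\int_0^\infty\lambda^\theta=\infty$ for the relevant depth $\theta$ and, in part (ii), an upper bound $\lambda^{d_V}(t)\le t^{-u}$. We use neither. The constants in [8] are defined as $\lim P(X(t)=i)$ for $i\in\underline S$. They coincide with ours, because taking expectations in (1.2) shows that $\beta_i$ is the Cesàro limit of $P(X(t)=i)$. The distributional estimates of [8, Theorem 1] are neither used nor reproved here.

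**Remark 3.** Several ingredients have a history. Estimates like those of Theorem 1 are classical, and are usually obtained from graph expansions or cycles [4, 11]. Balancing flows across cuts in annealing is an idea of Connors and Kumar [10]; Lemma 2.1 is a fixed temperature version with an error term. Using a Poisson equation for a slowly varying chain is standard in stochastic approximation [2, 3]. The final passage to a subsequence is the one in [8], which follows [9, Theorem 5.1.2]. The simplification comes from two observations. A single cut inequality controls both $\pi_\varepsilon$ and $m_\varepsilon$. The function $m_\varepsilon$, with $B=\underline S$ or $B=\{i\}$, then gives each part of Theorem 2 in a few lines.

## 2. Proof of Theorem 1

In this section $C$ denotes constants that depend only on $(p(i,j))$ and $U$. Measures are row vectors, and $\|\cdot\|$ is the $\ell^1$ norm.

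**Lemma 2.1.** *Let $0<\varepsilon\le1$, let $\mu$ be a nonnegative measure on $S$, and put $\rho(x)=\mu(x)\varepsilon^{-U(x)}$. Then for all $i,j\in S$,*

$$\rho(i)\le C\big\{\rho(j)+\|\mu Q_\varepsilon\|\,\varepsilon^{-H(i,j)}\big\}. \tag{2.1}$$

*Proof.* Assume $i\ne j$, and write $\eta=\|\mu Q_\varepsilon\|\varepsilon^{-H(i,j)}$. Let $D$ be any set containing $j$ but not $i$, and put

$$h=\min\{H(x,y):x\notin D,\ y\in D\}\le H(i,j).$$

Every path into $D$ from outside contains an edge entering $D$, so $h$ is the least height of such an edge. Since $H$ is symmetric, $h$ is also the least height of an edge leaving $D$.

By (1.1), the flow along an edge $(x,y)$ is

$$\mu(x)Q_\varepsilon(x,y)=\rho(x)\,p(x,y)\,\varepsilon^{\max\{U(x),U(y)\}}.$$

The total flow into $D$ minus the total flow out of $D$ equals $\sum_{y\in D}(\mu Q_\varepsilon)(y)$, which is at most $\|\mu Q_\varepsilon\|$. Choosing an entering edge $(x,y)$ of height $h$, we get

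$$\rho(x)\,p(x,y)\,\varepsilon^h\le\text{flow into }D\le C\varepsilon^h\max_D\rho+\|\mu Q_\varepsilon\|.$$

Hence some $x\notin D$ satisfies $\rho(x)\le C(\max_D\rho+\eta)$.

Start with $D=\{j\}$ and adjoin such states one at a time until $i$ is adjoined. There are fewer than $|S|$ steps, and each multiplies $\max_D\rho+\eta$ by at most $C+1$. This proves (2.1). ∎

We apply the lemma twice. First take $\mu=\pi_\varepsilon$. Since $\pi_\varepsilon Q_\varepsilon=0$, all the numbers $\rho(i)$ are within a constant factor of each other. Since $\sum_i\rho(i)\varepsilon^{U(i)}=1$ and $\min U=0$, they are bounded away from $0$ and $\infty$.

Next let $\mu(i)$ be the expected time that the frozen chain, started at $k$, spends at $i$ before hitting $B$. Then $\mu=0$ on $B$. By Dynkin's formula, $\mu Q_\varepsilon$ is the hitting distribution on $B$ minus the unit mass at $k$, so $\|\mu Q_\varepsilon\|\le2$. Taking in (2.1) a state $j\in B$ that minimizes $H(i,j)$ gives

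$$\mu(i)\le C\varepsilon^{U(i)-H(i,j)}\le C\varepsilon^{-d(B)}.$$

Summing over $i$ yields $m_\varepsilon(k)\le C\varepsilon^{-d(B)}$.

It remains to treat the limit and the derivative. By irreducibility, $\pi_\varepsilon$ is the unique solution of $\pi Q_\varepsilon=0$, $\sum_i\pi(i)=1$, and $m_\varepsilon$ is the unique solution of

$$Q_\varepsilon m=-1\ \text{ off }B,\qquad m=0\ \text{ on }B. \tag{2.2}$$

By Cramer's rule, their entries are quotients of finite sums of terms $c\,\varepsilon^\alpha$ with $\alpha$ real. If a nonzero sum $f$ of this kind has lowest term $c\,\varepsilon^\alpha$, then $f\sim c\,\varepsilon^\alpha$ and $\varepsilon f'/f\to\alpha$ as $\varepsilon\to0$. Consequently a bounded quotient has a limit, and every quotient $g$ satisfies $g'=O(|g|/\varepsilon)$. This completes the proof of both parts. ∎

## 3. Proof of Theorem 2

From now on $C$ denotes nonrandom constants that do not depend on time.

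**Lemma 3.1.** *Suppose that $|Z(t)-Z(s)|\le C|t-s|$ and $E|Z(t)|=O(t^{1-\delta})$ for some $\delta>0$. Then $Z(t)/t\to0$ almost surely.*

*Proof.* Take $t_n=n^k$ with an integer $k>1/\delta$. The series $\sum E|Z(t_n)|/t_n$ converges, so $Z(t_n)/t_n\to0$ almost surely. The Lipschitz bound and $t_{n+1}/t_n\to1$ take care of the intermediate times. ∎

Let $B$ be a nonempty set, and assume (A.2; $\theta$) with $\theta\ge d(B)$. Since $m_\varepsilon$ is nonnegative and vanishes on $B$, we have $Q_\varepsilon m_\varepsilon\ge0$ on $B$. Moreover, $\pi_\varepsilon Q_\varepsilon m_\varepsilon=0$ and (2.2) give Kac's identity

$$\sum_{k\in B}\pi_\varepsilon(k)\,(Q_\varepsilon m_\varepsilon)(k)=\pi_\varepsilon(S\setminus B). \tag{3.1}$$

Define a process $V_t\ge0$ and a nonrandom function $e_t$ on $S$ by

$$\begin{aligned}
V_t&=m_{\lambda(t)}(X(t)), & e_t&=\tfrac{d}{dt}\,m_{\lambda(t)} &&\text{in continuous time},\\
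V_t&=m_{\lambda(t-1)}(X(t)), & e_t&=m_{\lambda(t)}-m_{\lambda(t-1)} &&\text{in discrete time}.
\end{aligned}$$

Clearly $e_t=0$ on $B$. By Theorem 1(ii) and (A.2; $\theta$),

$$e_t=O(\lambda^{-\theta-1}(t))\cdot o(\lambda^{\theta+1}(t))=o(1).$$

In discrete time this uses the mean value theorem and $\lambda(t)/\lambda(t-1)\to1$, which follows from (A.2; $\theta$). Fix an integer $t_0$ so large that $|e_t|\le1/2$ for $t\ge t_0$ and that the large-time bounds used below hold from $t_0-1$ on. The time before $t_0$ does not affect the theorem.

Put

$$\varphi_t=\big(Q_{\lambda(t)}m_{\lambda(t)}+e_t\big)(X(t)),$$

and let $\mathcal F_s$ be the history of the process up to time $s$. In both time settings, Dynkin's formula reads

$$E\Big[\int_s^t\varphi_r\,dr\ \Big|\ \mathcal F_s\Big]=E[V_t-V_s\mid\mathcal F_s],\qquad t_0\le s\le t. \tag{3.2}$$

In discrete time it is just the sum of the identities $E[V_{r+1}\mid\mathcal F_r]=V_r+\varphi_r$.

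**Part (i).** We may assume $\underline S\ne S$. Take $B=\underline S$ and $\theta=d_H$, and let $a=\min_{i\notin\underline S}U(i)>0$. By Theorem 1(i), the right side of (3.1) is $O(\varepsilon^a)$, and the weights $\pi_\varepsilon(k)$ on the left are bounded away from $0$. All the terms are nonnegative, so $Q_\varepsilon m_\varepsilon=O(\varepsilon^a)$ on $\underline S$. Together with (2.2) and the properties of $e_r$, this gives

$$\varphi_r\le-\tfrac12\,1_{\{X(r)\notin\underline S\}}+C\lambda^a(r).$$

Let $Z(t)=\int_{t_0}^t1_{\{X(r)\notin\underline S\}}\,dr$. Since $\lambda\le1$, we may take $\kappa>a$ in (A.4). Then (3.2), $V_t\ge0$ and Hölder's inequality yield

$$EZ(t)\le2EV_{t_0}+C\int_{t_0}^t\lambda^a(r)\,dr\le Ct^{1-a/\kappa}.$$

By Lemma 3.1, $Z(t)/t\to0$ almost surely, which proves (i).

**Part (ii).** Fix $i\in\underline S$, and take $B=\{i\}$ and $\theta=d_V$. Now (2.2) and (3.1) say that $Q_\varepsilon m_\varepsilon=1_{\{i\}}/\pi_\varepsilon(i)-1$. Hence, uniformly over all sample paths,

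$$\varphi_r=\beta_i^{-1}\,1_{\{X(r)=i\}}-1+o(1). \tag{3.3}$$

In particular $|\varphi_r|\le C$. Theorem 1(ii) and (A.3′; $d_V$) give $0\le V_s\le Ct^v$ for $t_0\le s\le t$.

Let $Z(t)=\int_{t_0}^t\varphi_r\,dr$. Then

$$Z^2(t)\le2\int_{t_0}^t\varphi_s\Big(\int_s^t\varphi_r\,dr\Big)ds .$$

This is an equality in continuous time, and in discrete time the right side exceeds the left by $\sum_s\varphi_s^2$. Conditioning on $\mathcal F_s$ and using (3.2), we obtain

$$EZ^2(t)\le2\int_{t_0}^tE\big[\varphi_s(V_t-V_s)\big]\,ds\le Ct^{1+v}.$$

Thus $E|Z(t)|\le Ct^{(1+v)/2}$ with $v<1$, and Lemma 3.1 gives $Z(t)/t\to0$ almost surely. By (3.3), this means $\gamma_i(t)/t\to\beta_i$.

Finally, $\sum_{i\in\underline S}\beta_i=1$, so $\gamma_j(t)/t\to0=\beta_j$ almost surely for $j\notin\underline S$. ∎
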